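# Asymptotically Optimal Metrics for Flexible Consensus: Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile exhibits *Flexible Consensus* if, for some central preference, preferences closer to the center are at least as frequent as those farther away. When closeness is measured by the inversion metric, the center's top alternative is a weak Condorcet winner that is selected by all scoring rules. Moreover, the majority relation and all scoring rules weakly agree with the center's entire ranking.

We determine how much more probable Flexible Consensus can be made by changing the metric. We consider impartial culture with $K$ alternatives and write the large-electorate probability as $\gamma^{K!}$. All results are for $K\to\infty$.

If the Borda ranking must agree with the center, then the best value is $\gamma=(6/\sqrt{2\pi e}+o(1))K^{-3/2}$, and the inversion metric attains it. If the majority ranking must agree with the center, but scoring rules need only select its top alternative, then the best value is $\Theta(K^{-5/6})$. If only the guarantees on the top alternative are required, then the best value is $\Theta(1)$, and an explicit metric with $O(\log\log K)$ distinct values attains this order. The upper bounds hold for arbitrary dissimilarity functions, and all the constructions are neutral metrics.

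JEL classification number: D71

**Keywords**: domain restrictions, Flexible Consensus, inversion metric, impartial culture.

## I. Introduction

Nitzan, Nitzan and Segal-Halevi (2018) introduced *Flexible Consensus* as a weakening of the level-1 consensus of Mahajne, Nitzan and Volij (2015). They proved that Flexible Consensus around a preference $\tau$, with respect to the inversion metric, has three consequences:

- **Winner property.** The top alternative of $\tau$ is a weak Condorcet winner, and it has a maximum score under every scoring rule.
- **Majority property.** If $\tau$ ranks $a$ above $b$, then a weak majority prefers $a$ to $b$.
- **Scoring property.** If $\tau$ ranks $a$ above $b$, then every scoring rule gives $a$ at least the score of $b$.

The first two properties yield the stability guarantees of their theorems. The third is proved there as a lemma.

They also showed that, under impartial culture, the probability of Flexible Consensus stays above a positive constant that depends only on the number $K$ of alternatives. This constant is $1/30$ for $K=3$, but it is tiny already for $K=4$. Flexible Consensus places no constraint on preferences at the same distance from $\tau$, so a metric with more ties should make it more probable. This raises two questions:

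1. How probable can Flexible Consensus be made by changing the metric, if a given stability property is to be kept?
2. Is there a sense in which the inversion metric is the right choice?

The closest earlier work on the choice of metric is by Caragiannis, Procaccia and Shah (2016). They characterize the distances for which majority-based and positional rules recover the true ranking under all distance-monotonic noise models. In those models, as in level-1 consensus, equidistant preferences have equal weight. In our setting their frequencies are unrelated, so a large set of equidistant preferences can overturn the outcome. Our problem is to find how large these sets can be. Another way of relaxing consensus is to raise its level while keeping the metric; see Mahajne et al. (2015) and Poliakov (2016).

To answer the first question, we write the limiting probability of Flexible Consensus as $\gamma^{K!}$. The largest possible $\gamma$, as $K\to\infty$, is as follows.

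| Required properties | Largest $\gamma$ | Lower bound given by |
|---|---|---|
| Winner, majority and scoring | $(6/\sqrt{2\pi e}+o(1))K^{-3/2}$ | the inversion metric (Theorem 1) |
| Winner and majority | $\Theta(K^{-5/6})$ | a randomly constructed metric (Theorem 2) |
| Winner | between $1/8$ and $1/2+o(1)$ | an explicit metric (Theorem 3) |

In particular, a change of metric can multiply the probability by $K^{(2/3+o(1))K!}$ while keeping the winner and majority properties, and the constant $2/3$ is best possible. The exponent $5/6$ comes from separating pairs of alternatives at the scale $K^{2/3}$. A similar balance underlies the result of Mossel (2010, Proposition 1.6) that the limiting probability of a transitive majority relation is $\exp(-\Theta(K^{5/3}))$.

The first row answers the second question. Its upper bound uses only the Borda rule. Moreover, any neutral metric that keeps the Borda ranking and attains this bound compares almost all pairs of preferences as the inversion metric does.

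## II. Definitions

The alternatives are $1,\dots,K$, where $K\ge3$. A *preference* is a permutation $\sigma$, where $\sigma(a)$ is the position of alternative $a$ and position $1$ is the top. Let $\mathcal P$ be the set of preferences and let $N=K!$. We write $\mathrm{id}$ for the identity, and $\mathrm{inv}(\sigma)$ for the number of pairs $a<b$ with $\sigma(a)>\sigma(b)$. The *frequency* $\mu(\sigma)$ of $\sigma$ in a profile is the number of voters who hold it.

Expectations and norms $\|\cdot\|_p$ of functions on $\mathcal P$ refer to the uniform distribution. We write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$. A function $f$ on $\mathcal P$ is *symmetric* if $f(\sigma)=f(\sigma^{-1})$.

A *dissimilarity* is an arbitrary function $d:\mathcal P\times\mathcal P\to\mathbb R$. A *neutral metric* is a metric that is invariant under renaming the alternatives, so that $d(\sigma,\tau)=d(\sigma\tau^{-1},\mathrm{id})$. An example is the inversion metric $\mathrm{inv}(\sigma\tau^{-1})$.

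**Definition 1.** A profile exhibits *$d$-consensus around $\tau$* if, for all $\sigma,\sigma'$,
$$d(\sigma,\tau)<d(\sigma',\tau)\quad\Longrightarrow\quad\mu(\sigma)\ge\mu(\sigma').$$
We say that $d$ *ensures* a stability property if, for every $\tau$, the property holds in all profiles that exhibit $d$-consensus around $\tau$.

For the inversion metric, this is Flexible Consensus. The *Borda property* is the scoring property restricted to the Borda rule.

**Definition 2.** Let $P_n(d)$ be the probability that $n$ independent uniform preferences exhibit $d$-consensus around some center. Let $P(d)=\lim_{n\to\infty}P_n(d)$. The *flexibility* of $d$ is $\gamma(d)=P(d)^{1/N}$.

The limit exists by Lemma 1 below. Asymptotic notation always refers to $K\to\infty$, with one dissimilarity for each $K$.

The *levels* of $d$ around $\tau$ are the nonempty level sets of $d(\cdot,\tau)$, numbered $0,\dots,\ell$ in increasing order. The *level function* $L(\sigma)$ is the number of the level that contains $\sigma$. We denote the size of level $j$ by $n_j$ and put
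$$q(L)=\frac{n_0!\,n_1!\cdots n_\ell!}{N!}.$$

Conversely, suppose that $L:\mathcal P\to\{0,\dots,\ell\}$ is onto, symmetric, and zero only at $\mathrm{id}$. Define
$$d(\sigma,\sigma)=0,\qquad d(\sigma,\tau)=\ell+L(\sigma\tau^{-1})\quad(\sigma\ne\tau).\tag{1}$$
The nonzero values lie in $(\ell,2\ell]$, so the triangle inequality holds. Thus $d$ is a neutral metric whose level function around $\mathrm{id}$ is $L$.

## III. Probability and Stability in Terms of Levels

### A. Probability of consensus

The first lemma extends the counting argument of Nitzan et al. (2018).

**Lemma 1.** *Let $L_\tau$ be the level function of $d$ around $\tau$. Then $P(d)$ exists, $P_n(d)\ge P(d)$ for all $n$, and $P(d)\le\sum_\tau q(L_\tau)$. The last inequality is an equality if $d$ is a metric.*

*Proof.* List the preferences by decreasing frequency, breaking ties at random. The frequencies are exchangeable, so the list is uniformly random. Let $E_\tau$ be the event that $L_\tau$ is nondecreasing along the list. Its probability is $q(L_\tau)$.

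The event $E_\tau$ implies consensus around $\tau$. The converse holds when all frequencies are distinct, which has probability tending to $1$ as $n\to\infty$. Hence $P(d)=\Pr[\bigcup_\tau E_\tau]\le P_n(d)$. If $d$ is a metric, then $E_\tau$ puts $\tau$ first, so the events are disjoint. ∎

Since $N^{1/N}\to1$, an upper bound on $q(L_\tau)^{1/N}$ for all $\tau$ gives the same asymptotic bound on $\gamma(d)$. After renaming the alternatives, we may assume that $\tau=\mathrm{id}$. We do so from now on.

For lower bounds, let $d$ be a neutral metric. If $w_j>0$ and $\sum_jw_j\le1$, then the multinomial theorem gives
$$P(d)\ge q(L)\ge\prod_jw_j^{\,n_j}.\tag{2}$$
Taking $w_j=n_j/N$ gives $\gamma(d)\ge e^{-H}$, where $H$ is the entropy of $L$. Adding an independent uniform variable on $[0,1]$ to $L$ yields a variable with differential entropy $H$. The normal distribution maximizes entropy for a given variance, so this standard argument gives
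$$\gamma(d)\ge\big(2\pi e\,(\operatorname{Var}L+1/12)\big)^{-1/2}.\tag{3}$$

### B. A criterion for stability

A *test* is a function $f:\mathcal P\to\mathbb R$ with $\mathbb Ef=0$. We say that $L$ *passes* $f$ if $\sum_\sigma\mu(\sigma)f(\sigma)\ge0$ in every profile for which $L(\sigma)<L(\sigma')$ implies $\mu(\sigma)\ge\mu(\sigma')$. The *basic tests* are
$$m_{ab}(\sigma)=\operatorname{sgn}(\sigma(b)-\sigma(a)),\qquad s_{abt}(\sigma)=\mathbf 1[\sigma(a)\le t]-\mathbf 1[\sigma(b)\le t],$$
where $a<b$ and $1\le t<K$.

Up to an additive constant, every scoring rule is a nonnegative combination of the rules that give one point to each of the top $t$ positions. Hence the four properties amount to passing the following tests:

- the winner property: all $m_{1b}$ and all $s_{1bt}$;
- the majority property: all $m_{ab}$;
- the scoring property: all $s_{abt}$;
- the Borda property: all $\sigma(b)-\sigma(a)$ with $a<b$.

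In these terms, Nitzan et al. (2018) proved that $\mathrm{inv}$ passes every basic test.

The next lemma is the counterpart, for Flexible Consensus, of the conditions on balls in Caragiannis et al. (2016).

**Lemma 2.** *$L$ passes $f$ if and only if, for every $j$,*
$$\sum_{L(\sigma)<j}f(\sigma)\ \ge\sum_{L(\sigma)=j}f^-(\sigma).\tag{4}$$
*For each $j$, this inequality is equivalent to*
$$\sum_{L(\sigma)>j}-f(\sigma)\ \ge\sum_{L(\sigma)=j}f^+(\sigma).\tag{5}$$

*Proof.* Call a set *initial* if, for some $j$, it consists of all levels below $j$ and a subset of level $j$. The indicator of an initial set is an admissible frequency function. Every admissible $\mu$ is the sum of the indicators of the initial sets $\{\mu\ge i\}$, $i\ge1$. So $L$ passes $f$ exactly when $f$ has a nonnegative sum over every initial set.

For a given $j$, the smallest sum is obtained by taking the part of level $j$ where $f<0$. This gives (4). The equivalence with (5) follows from $\mathbb Ef=0$. ∎

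### C. A general upper bound

Inequality (4) limits the size of a level by the margin accumulated before it. We exploit this by adding up many tests.

Suppose that $L$ passes the tests $f_i$. Given weights $c_i\ge0$ with $\sum_ic_if_i\not\equiv0$, define
$$S=\sum_ic_if_i,\quad W=\sum_ic_if_i^-,\quad Z=\frac S{\|S\|_2},\quad\Lambda=\frac{\mathbb EW}{\|S\|_2},\quad\rho=\frac{\operatorname{Var}W}{(\mathbb EW)^2}.$$
Let $p_j=\Pr[L=j]$ and $u_j=\Pr[L<j]$. Given a preference in level $j$, choose $V$ uniformly in $[u_j,u_{j+1}]$. Then $V$ is uniform on $[0,1]$. Put
$$J(u)=\mathbb E\big[Z\,\mathbf 1[V<u]\big].$$
Summing (4) with the weights $c_i$ gives
$$J(u_j)\ge\Lambda\,p_j\,\frac{\mathbb E[W\mid L=j]}{\mathbb EW}.\tag{6}$$
The function $J$ is linear between the points $u_j$, and $J(1)=0$. Hence $J\ge0$. By Cauchy–Schwarz, $J\le1/2$ and $|J(u)-J(u')|\le\sqrt{|u-u'|}$.

**Lemma 3.** *Suppose that $\Lambda\to\infty$, $\Lambda=o(N)$ and $\rho\ln\Lambda\to0$. Then $\max_jp_j\to0$, and for every fixed $\varepsilon\in(0,1/2)$,*
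$$\ln\big(\Lambda\,q(L)^{1/N}\big)\le\int_0^1\ln(J(u)+\varepsilon)\,du+\ln\frac{1+\varepsilon}{1-\varepsilon}+o(1).$$
*In particular, $q(L)^{1/N}=O(1/\Lambda)$.*

*Proof.* Call level $j$ *good* if $\mathbb E[W\mid L=j]\ge(1-\varepsilon)\mathbb EW$. By Chebyshev's inequality for $\mathbb E[W\mid L]$, the other levels have total mass at most $\rho/\varepsilon^2$. By (6), a good level has $p_j\le1/\Lambda$. Thus $\max_jp_j\to0$.

Let $G$ be the union of the intervals $[u_j,u_{j+1}]$ of the good levels. On such an interval $J$ varies by at most $\Lambda^{-1/2}$, which is below $\varepsilon$ for large $K$. So, for every $u$ in the interval,
$$n_j\le\frac{N\,(J(u)+\varepsilon)}{(1-\varepsilon)\Lambda}.$$
The right side is at least $\varepsilon N/\Lambda$, which tends to infinity.

The sequence $(n!)^{1/n}$ is increasing and asymptotic to $n/e$. Hence $(n!)^{1/n}\le(1+\varepsilon)x/e$ whenever $1\le n\le x$ and $x$ is large. Apply this with the displayed bound for good levels, and with $x=N$ for the others. Since $N!\ge(N/e)^N$, we get
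$$\frac1N\ln q(L)\le\ln(1+\varepsilon)+\int_G\ln\frac{J(u)+\varepsilon}{(1-\varepsilon)\Lambda}\,du.$$
The integrand is at least $-\ln(\Lambda/\varepsilon)$. So replacing $G$ by $[0,1]$ decreases the integral by at most $(\rho/\varepsilon^2)\ln(\Lambda/\varepsilon)=o(1)$. ∎

## IV. Ensuring the Scoring Property

Let $\beta=6/\sqrt{2\pi e}\approx1.45$.

**Theorem 1.**

1. *Every dissimilarity $d$ that ensures the Borda property has $\gamma(d)\le(\beta+o(1))K^{-3/2}$.*
2. *The inversion metric has flexibility $(\beta+o(1))K^{-3/2}$.*
3. *Suppose that a neutral metric $d$ ensures the Borda property and has flexibility $(\beta+o(1))K^{-3/2}$. If $\sigma,\sigma'$ are independent and uniform, then with probability $1-o(1)$,*
$$\big(d(\sigma,\mathrm{id})-d(\sigma',\mathrm{id})\big)\big(\mathrm{inv}(\sigma)-\mathrm{inv}(\sigma')\big)>0.$$

We use three classical facts about a uniform permutation.

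- The variance of $\mathrm{inv}$ is $K(K-1)(2K+5)/72$ (Kendall, 1938).
- The sum $\sum_aa\,\sigma(a)$ has variance $K^2(K+1)^2(K-1)/144$ and is asymptotically normal (Hotelling and Pabst, 1936).
- The correlation between this sum and $-\mathrm{inv}$ is $2(K+1)/\sqrt{2K(2K+5)}$, which tends to $1$ (Daniels, 1944).

*Proof.* (1) Take the tests $f_a=\sigma(a+1)-\sigma(a)$ with weights $c_a=a(K-a)$, for $1\le a<K$. Summation by parts gives
$$S=\sum_a(2a-K-1)\,\sigma(a),\qquad\|S\|_2=\frac{K(K+1)\sqrt{K-1}}6.$$
Since $\mathbb Ef_a^-=(K+1)/6$ and $\sum_ac_a=K(K^2-1)/6$,
$$\mathbb EW=\frac{K(K-1)(K+1)^2}{36},\qquad\Lambda=\frac{(K+1)\sqrt{K-1}}6\sim\frac{K^{3/2}}6.$$

Each $f_a^-$ lies in $[0,K]$. If $|a-b|\ge2$, then conditioning on $(\sigma(a),\sigma(a+1))$ changes the law of $(\sigma(b),\sigma(b+1))$ by at most $4/K$ in total variation. So in this case $|\operatorname{Cov}(f_a^-,f_b^-)|\le4K$. Each of the remaining $O(K)$ covariances is at most $K^2$. Thus $\operatorname{Var}W=O(K^7)$ and $\rho=O(1/K)$, and Lemma 3 applies.

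Every subsequence of values of $K$ has a further subsequence along which $(Z,V)$ converges in law, say to $(Z^*,V^*)$. It suffices to argue along such a subsequence. Here $Z^*$ is standard normal and $V^*$ is uniform. Since $\mathbb EZ^2=1$, the variables $Z$ are uniformly integrable, and
$$J(u)\to J^*(u):=\mathbb E\big[Z^*\mathbf 1[V^*<u]\big].$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Among events of probability $u$, the integral of $Z^*$ is maximized only by the upper tail $\{\Phi(-Z^*)<u\}$, up to null sets. Hence
$$J^*(u)\le\varphi(\Phi^{-1}(u)).\tag{7}$$
In Lemma 3, let $K\to\infty$ using bounded convergence, and then let $\varepsilon\downarrow0$ using monotone convergence. This gives
$$\limsup\ \ln\big(\Lambda\,q(L)^{1/N}\big)\le\int_0^1\ln J^*(u)\,du\le\int_0^1\ln\varphi(\Phi^{-1}(u))\,du=-\tfrac12\ln(2\pi e).\tag{8}$$
Applying this to the center with the largest $q(L_\tau)$ proves (1).

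(2) The inversion metric ensures the Borda property, so part (1) gives the upper bound. The lower bound follows from inequality (3), since $\operatorname{Var}(\mathrm{inv})\sim K^3/36$.

(3) Under the hypothesis, both inequalities in (8) are equalities. So (7) is an equality for almost every $u$, and therefore $V^*=\Phi(-Z^*)$ almost surely. This holds for every subsequential limit, so $V-\Phi(-Z)\to0$ in probability.

Let $Y$ be $\mathrm{inv}$, standardized to mean $0$ and variance $1$. By the correlation formula, $\|Y+Z\|_2\to0$. Hence $V-\Phi(Y)\to0$ in probability.

Now take an independent copy $(V',Y',L')$. For every $\eta>0$, we have $\Pr[|V-V'|\le\eta]\le2\eta$. So with probability $1-o(1)$, the differences $V-V'$ and $Y-Y'$ have the same nonzero sign. The difference $L-L'$ also has this sign unless $L=L'$, and $\Pr[L=L']\le\max_jp_j\to0$. ∎

The inversion metric has $\binom K2+1$ levels. This number is optimal up to a constant factor.

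**Proposition 1.** *A dissimilarity that ensures the Borda property has $\Omega(K^2)$ levels around every center.*

The proof is in Appendix C.

## V. Ensuring the Majority Property

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $K$:*

1. *Every dissimilarity $d$ that ensures the majority property has $\gamma(d)\le C_1K^{-5/6}$.*
2. *Some neutral metric $d$ ensures both the majority property and the winner property, and has $\gamma(d)\ge C_2K^{-5/6}$.*

Both parts rest on weighted sums of majority tests. For weights $c=(c_{ab})_{a<b}$, let
$$S_c=\sum_{a<b}c_{ab}m_{ab},\qquad\bar S_c(\sigma)=\frac{S_c(\sigma)+S_c(\sigma^{-1})}2,\qquad D_a=\sum_{b<a}c_{ba}-\sum_{b>a}c_{ab}.$$
Write $|c|$ and $|D|$ for the Euclidean norms of $c$ and $D$. The following lemma is proved in Appendix A.

**Lemma 4.** *For all weights $c$, we have $\|S_c\|_2^2=(|c|^2+|D|^2)/3$ and $\|\bar S_c\|_1\ge\kappa\|S_c\|_2$, where $\kappa>0$ is an absolute constant.*

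### A. The upper bound

*Proof of Theorem 2(1).* We put weight on nearby pairs only, in such a way that $D$ is small. Let $w=\lceil K^{2/3}\rceil$. For $1\le i\le w$, define
$$y_i(x)=\max\{0,\ x(K-i-x)\}/K^2.$$
This function is $(1/K)$-Lipschitz and vanishes outside $(0,K-i)$. Put $c_{a,a+i}=y_i(a)$ for $i\le w$, and let all other weights be zero. Then
$$|D_a|=\Big|\sum_{i=1}^w\big(y_i(a-i)-y_i(a)\big)\Big|\le\frac{w^2}K.$$
So $|D|^2\le w^4/K$, and also $|c|^2\le Kw$. By Lemma 4, $\|S_c\|_2=O(K^{5/6})$. On the other hand, $\sum c_{ab}=(1+o(1))Kw/6$.

Since $m_{ab}^-=(1-m_{ab})/2$, we have $W=(\sum c_{ab}-S_c)/2$. Therefore $\Lambda=\Omega(K^{5/6})$ and $\rho=1/(4\Lambda^2)$. Also $\Lambda=O(K)$, because $\sum c_{ab}\le K|c|$. Lemma 3 now gives $\gamma(d)=O(K^{-5/6})$. ∎

### B. The construction

We first show that no choice of weights does essentially better than the one above. By duality, this yields a bounded function that is correlated with all the required tests at once.

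**Lemma 5.** *For large $K$, there are a symmetric function $\psi:\mathcal P\to[-1,1]$ and a number $\delta=\Theta(K^{-5/6})$ such that*
$$\mathbb E[f\psi]\ge\delta\,\mathbb Ef^-\tag{9}$$
*for all the tests $f=m_{ab}$ and $f=s_{1bt}$.*

*Proof.* Step I. Let $c\ge0$. There are at most $K^{5/3}$ pairs with $b-a\le K^{2/3}$, so their total weight is at most $K^{5/6}|c|$. The total weight of the other pairs is at most
$$K^{-2/3}\sum_{a<b}(b-a)c_{ab}=K^{-2/3}\sum_aaD_a\le K^{5/6}|D|.$$
By Lemma 4, $\sum c_{ab}\le\sqrt6\,K^{5/6}\|S_c\|_2$. Hence $\|\bar S_c\|_1\ge\delta_0\sum c_{ab}$, where $\delta_0=\kappa K^{-5/6}/\sqrt6$.

Step II. Let $\psi_0$ range over symmetric functions into $[-1,1]$, and let $c$ range over nonnegative weights with sum $1$. By the minimax theorem,
$$\max_{\psi_0}\min_c\mathbb E[S_c\psi_0]=\min_c\max_{\psi_0}\mathbb E[\bar S_c\psi_0]=\min_c\|\bar S_c\|_1\ge\delta_0.$$
Fix a maximizer $\psi_0$. Then $\mathbb E[m_{ab}\psi_0]\ge\delta_0$ for all $a<b$.

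Step III. Define the symmetric function
$$\chi(\sigma)=\big(K+1-\sigma(1)-\sigma^{-1}(1)\big)/K\in[-1,1].$$
Let $f$ be a basic test for the pair $a<b$. Let $\sigma'$ be $\sigma$ with $a$ and $b$ switched. The switch is a bijection from $\{f=1\}$ to $\{f=-1\}$, so
$$\mathbb E[f\chi]=\mathbb E\big[\mathbf 1[f(\sigma)=1]\,(\chi(\sigma)-\chi(\sigma'))\big].$$
If $f(\sigma)=1$, then $a$ is above $b$. The switch then decreases neither the position of alternative $1$ nor the name of the top alternative. Hence $\mathbb E[f\chi]\ge0$.

If $f=s_{1bt}$, then the switch increases $\sigma(1)$ by $K/2$ on average, conditionally on $f=1$. In this case $\mathbb E[f\chi]\ge\frac12\mathbb Ef^-$.

Step IV. Put $\psi=(7\chi+\psi_0)/8$. For $f=m_{ab}$, we get $\mathbb E[f\psi]\ge\delta_0/8=(\delta_0/4)\mathbb Ef^-$. For $f=s_{1bt}$, we use $|\mathbb E[f\psi_0]|\le2\mathbb Ef^-$ and get $\mathbb E[f\psi]\ge\frac3{16}\mathbb Ef^-$. So $\delta=\delta_0/4$ works for large $K$. ∎

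The next lemma turns such a function into a metric.

**Lemma 6.** *The following holds for all sufficiently large $K$. Let $\mathcal F$ be a set of basic tests and let $1/K\le\delta\le1$. Suppose that a symmetric function $\psi:\mathcal P\to[-1,1]$ satisfies (9) for all $f\in\mathcal F$. Then there is a neutral metric $d$ with $\gamma(d)\ge\delta/500$ whose level function passes every test in $\mathcal F$.*

The idea is that preferences sampled with density $1+\psi$ build up a margin in every test. This margin allows each new level to be about a $\delta$ fraction of everything before it. A few inversion levels at both ends absorb the sampling errors. The proof is in Appendix B.

*Proof of Theorem 2(2).* Apply Lemma 6 to the function and the tests of Lemma 5. The resulting metric ensures both properties around $\mathrm{id}$, and by neutrality around every center. ∎

## VI. Ensuring the Winner Property

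**Theorem 3.**

1. *Suppose that a dissimilarity $d$ ensures that the top alternative of the center is a weak Condorcet winner. Then $\gamma(d)\le1/2+o(1)$, and $d$ has at least $\log_2\log_2K-1$ levels around every center.*
2. *For large $K$, there is an explicit neutral metric $d$ that ensures the winner property, takes $O(\log\log K)$ values, and has $\gamma(d)\ge1/8$.*

*Proof.* (1) Add (4) and (5) for $f=m_{12}$. This gives $N-n_j\ge n_j$, so every level has size at most $N/2$. Since $(n!)^{1/n}$ is increasing, $q(L)\le1/\binom N{N/2}$. The bound on $\gamma$ follows.

Next, write (4) as $\sum_{L\le j}f^-\le\sum_{L<j}f^+$, and sum over the tests $m_{1b}$. We obtain
$$\mathbb E\big[(\sigma(1)-1)\mathbf 1[L\le j]\big]\le\mathbb E\big[(K-\sigma(1))\mathbf 1[L<j]\big]\le Ku_j.$$
The left side is at least $\int_0^{u_{j+1}}\lfloor Kz\rfloor\,dz\ge Ku_{j+1}^2/2-1$. So $u_{j+1}^2\le4\max(u_j,1/K)$. Starting from $u_0=0$, induction gives $u_j\le4K^{-2^{-j}}$. Thus $u_j=1$ requires $j\ge\log_2\log_2K-1$.

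(2) Step I: blocks. Let $k=K-1$. We partition $\{1,\dots,k\}$ into intervals, called *blocks*. We require that a block of size $p$, with $x$ elements before it and $y$ after it, satisfies
$$\binom p2\le xy.\tag{10}$$
Put $x_0=\lfloor k/2\rfloor$ and $x_i=\lceil k\,2^{-2^i}\rceil$ for $i\ge1$. Let $r=O(\log\log K)$ be the first index with $x_r=1$. The blocks are $\{1\}$, the intervals $(x_{i+1},x_i]$ for $0\le i<r$, and the mirror images of all these. If $k$ is odd, the middle element joins the block on its left.

Singletons satisfy (10). The two central blocks satisfy it for large $k$, since there $\binom p2\sim k^2/32$ and $xy\sim k^2/8$. For $i\ge1$, put $v=2^{-2^i}$. The block $(x_{i+1},x_i]$ has $p\le kv$, $x\ge kv^2$ and $y\ge k/2$. So it satisfies (10), and so does its mirror image.

Step II: the metric. Number the blocks $1,\dots,2r+2$ from left to right, and let $g(i)$ be the number of the block that contains $i$. Define
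$$L(\sigma)=\begin{cases}0&\text{if }\sigma=\mathrm{id},\\1&\text{if }\sigma(1)=1\text{ and }\sigma\ne\mathrm{id},\\g(\sigma(1)-1)+g(\sigma^{-1}(1)-1)&\text{otherwise.}\end{cases}$$
This function is symmetric, so formula (1) gives a neutral metric with $O(\log\log K)$ values. It records, on a coarse scale, how far down each of two preferences places the other's top alternative.

Step III: stability. Let $f$ be $m_{1b}$ or $s_{1bt}$, and let $\mu$ exhibit consensus around $\mathrm{id}$. We split $\sum\mu f$ according to the top alternative.

Switching $1$ and $b$ pairs each $\sigma$ with top $1$ with a preference $\sigma'$ with top $b$. We have $f(\sigma)=-f(\sigma')\ge0$ and $L(\sigma)<L(\sigma')$. So each such pair contributes a nonnegative amount.

Now fix any other top alternative and delete it. This leaves rankings of $k$ alternatives. On them, $L$ is a constant plus $g(i)$, where $i$ is the new position of alternative $1$. The test $f$ becomes $m_{1b}$, or $s_{1bt'}$ with $t'=t-1$, or zero. All ordered pairs of distinct positions for $1$ and $b$ occur equally often. So we can verify $\sum_{L\le j}f^-\le\sum_{L<j}f^+$ for each block by counting such pairs.

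- For $m_{1b}$, the inequality is $\binom{x+p}2\le\binom x2+x(p+y)$. This is (10).
- For $s_{1bt'}$, it is $t'(x+p-t')^+\le\min(x,t')(k-t')$. This is clear if $t'\le x$ or $t'\ge x+p$. If $t'=x+z$ with $0<z<p$, it reduces to $z(p-z)\le xy$, which follows from (10).

By Lemma 2, this part of the sum is nonnegative too.

Step IV: probability. For a uniform element of $\{1,\dots,k\}$ and $1\le i\le r$, the probability that $|g-r-\frac32|\ge i+\frac12$ is $2x_i/k$. Hence
$$\operatorname{Var}g\le\frac14+\sum_{i=1}^r2i\cdot\frac{2x_i}k\le\frac14+4\sum_{i\ge1}i\,2^{-2^i}+o(1)<1.8$$
for large $K$.

Given $\sigma(1)\ne1$, the values $\sigma(1)$ and $\sigma^{-1}(1)$ are independent and uniform on $\{2,\dots,K\}$. The event $\sigma(1)=1$ has probability $1/K$, and $L=O(\log\log K)$. So $\operatorname{Var}L\le3.6+o(1)$. Since $2\pi e\,(3.6+1/12)<63$, inequality (3) gives $\gamma(d)\ge1/8$ for large $K$. ∎

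## VII. Conclusion

The best metric for Flexible Consensus depends on the stability that is required. To keep the entire scoring ranking, the inversion metric has asymptotically optimal flexibility. To keep the majority ranking and a common winner, the flexibility can be raised from order $K^{-3/2}$ to order $K^{-5/6}$. To keep only a common winner, it can be raised to a constant. Even then, the limiting probability of consensus is at most $2^{-(1-o(1))K!}$, whatever the metric.

Theorem 1 determines the optimal probability only up to a factor $e^{o(K!)}$, and does not assert exact optimality for a fixed $K$. We have not determined the best constants in Theorems 2 and 3. It would also be useful to replace the random metric of Theorem 2 by one with a simple formula.

## APPENDICES

### Appendix A: Moments of weighted majority tests

*Proof of Lemma 4.* Generate $\sigma$ as the ranks of independent uniform variables $U_1,\dots,U_K$ on $[0,1]$. We use the decomposition of Hoeffding (1948). Write $m_{ab}=2(U_b-U_a)+r_{ab}$. Then $|r_{ab}|\le1$ and $\mathbb Er_{ab}^2=1/3$. Moreover, $r_{ab}$ has conditional mean zero given either one of $U_a,U_b$. Since $\sum_aD_a=0$,
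$$S_c=\sum_aD_a(2U_a-1)+\sum_{a<b}c_{ab}r_{ab}.$$
All the terms are orthogonal, which proves the formula for $\|S_c\|_2^2$.

*Fourth moment.* The square-function inequality of Burkholder (1973), together with Minkowski's inequality, gives an absolute constant $B$ such that all martingale differences $\xi_i$ satisfy
$$\Big\|\sum_i\xi_i\Big\|_4^2\le B\sum_i\|\xi_i\|_4^2.$$
So the first sum in $S_c$ has squared $4$-norm at most $B|D|^2$.

For the second sum, take the martingale differences $\xi_b=\sum_{a<b}c_{ab}r_{ab}$. Given $U_b$, the terms of $\xi_b$ are independent and centered, so $\|\xi_b\|_4^2\le B\sum_{a<b}c_{ab}^2$. The second sum therefore has squared $4$-norm at most $B^2|c|^2$. Thus, for an absolute constant $C$,
$$\|\bar S_c\|_4\le\|S_c\|_4\le C\|S_c\|_2.$$

*Symmetrization.* Regard $c$ as an antisymmetric matrix, and let $z_{ab}=\operatorname{sgn}(b-a)$. Give the antisymmetric matrices the inner product $\langle x,y\rangle=\sum_{a<b}x_{ab}y_{ab}$. Permutations act orthogonally on them by $(T_\sigma x)_{\sigma(a)\sigma(b)}=x_{ab}$. Then
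$$S_c(\sigma)=\langle T_\sigma c,z\rangle,\qquad S_c(\sigma^{-1})=\langle T_\sigma z,c\rangle.$$
This representation is the orthogonal sum of the standard representation $H_1$ and its exterior square $H_2$. These are inequivalent and absolutely irreducible (Fulton and Harris, 1991, Lectures 3–4). Let $c^{(i)},z^{(i)}$ denote the components in $H_i$. The Schur orthogonality relations give
$$\mathbb E[S_c(\sigma)S_c(\sigma^{-1})]=\sum_{i=1}^2\frac{\langle c^{(i)},z^{(i)}\rangle^2}{\dim H_i}\ge0.$$
Hence $\|\bar S_c\|_2^2\ge\|S_c\|_2^2/2$.

Finally, Hölder's inequality gives $\|\bar S_c\|_2^3\le\|\bar S_c\|_1\|\bar S_c\|_4^2$. So we may take $\kappa=2^{-3/2}C^{-2}$. ∎

### Appendix B: Constructing a metric from a correlated function

*Proof of Lemma 6.* Step I: the outer levels. Let
$$\mathcal A=\{\mathrm{inv}<3K\},\qquad\mathcal B=\Big\{\mathrm{inv}>\tbinom K2-3K\Big\},\qquad\mathcal M=\mathcal P\setminus(\mathcal A\cup\mathcal B).$$
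For large $K$ these sets are disjoint. Each is closed under $\sigma\mapsto\sigma^{-1}$.

Permutations correspond bijectively to inversion tables $(x_1,\dots,x_K)$ with $0\le x_i<i$, and $\mathrm{inv}$ is the sum of the table. Hence $|\mathcal A|=|\mathcal B|\le\binom{4K}K\le2^{4K}$.

Put $R=2^{\lfloor K/2\rfloor-1}$. We claim that every basic test $f$ satisfies
$$\sum_{\mathcal A}f\ge R,\qquad\sum_{\mathcal B}(-f)\ge R.\tag{11}$$
Since $\mathrm{inv}$ passes $f$, inequality (4) shows that the first sum is at least the number of preferences with $\mathrm{inv}=3K$ and $f=-1$.

If $f$ concerns the pair $a<b$, place $b$ first and $a$ last. This makes $f=-1$ and creates fewer than $2K$ inversions. The other $K-2$ alternatives must then have a prescribed number of inversions, which lies in $[K,3K]$. In their inversion table, choose $x_2,\dots,x_{\lfloor K/2\rfloor}$ freely in $\{0,1\}$. For large $K$ the remaining entries can have any sum from $0$ to $3K$, so every choice can be completed. This proves the first inequality in (11). The second follows from (5) by reversing the same preferences.

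Step II: the middle levels. Put $\theta=\delta/16$. For each set $\{\sigma,\sigma^{-1}\}\subseteq\mathcal M$, make two random choices, with all choices independent:

- Call the set *near* with probability $(1+\psi(\sigma))/2$, and *far* otherwise.
- Give it *depth* $i\ge0$ with probability $\theta(1-\theta)^i$.

The levels are the nonempty sets in the following list:

1. the inversion levels of $\mathcal A$, in increasing order;
2. the near preferences of each depth, by decreasing depth;
3. the far preferences of each depth, by increasing depth;
4. the inversion levels of $\mathcal B$, in increasing order.

The level function is symmetric and vanishes only at $\mathrm{id}$. Formula (1) turns it into a neutral metric.

Step III: passing the tests. Fix $f\in\mathcal F$. The levels in $\mathcal A$ satisfy (4) and those in $\mathcal B$ satisfy (5), because these are the same inequalities as for $\mathrm{inv}$.

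By (11), the near level of depth $i$ satisfies (4) if $X\ge-R$, where
$$X=\sum_{\text{near, depth}>i}f\ -\sum_{\text{near, depth}=i}f^-.$$
Put $\alpha=\mathbb Ef^-$. It equals $1/2$ or $t(K-t)/(K(K-1))$, so $\alpha\ge1/K$. The set $\mathcal A\cup\mathcal B$ has mass $o(K^{-2})$, while $\delta\alpha\ge K^{-2}$. So (9) gives, for large $K$,
$$\mathbb E\big[\mathbf 1_{\mathcal M}\,f\,(1+\psi)/2\big]\ge\delta\alpha/4.$$
Write $y=N(1-\theta)^i$. Taking expectation over the random choices,
$$\mathbb EX\ge y(1-\theta)\,\delta\alpha/4-y\theta\alpha\ge y\theta/K.$$

The variable $X$ is a sum of at most $N$ independent terms. Each has absolute value at most $2$ and is nonzero with probability at most $(1-\theta)^i$. So $\operatorname{Var}X\le4y$, and Chebyshev's inequality gives
$$\Pr[X<-R]\le\frac{4y}{(R+y\theta/K)^2}\le\min\Big\{\frac K{R\theta},\ \frac{4y}{R^2}\Big\}.$$
At most $1+(\ln N)/\theta$ depths have $y\ge1$, and for these we use the first bound. Over the other depths, the second bound sums to at most $4/(\theta R^2)$.

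The far levels are handled in the same way, using (5) and replacing $(f,\psi)$ by $(-f,-\psi)$. There are at most $K^3$ basic tests, and $\theta\ge1/(16K)$. So the probability that any test fails is at most $K^{O(1)}/R=o(1)$.

Step IV: flexibility. By Markov's inequality, with probability at least $1/2$ the sum of the depths of all preferences in $\mathcal M$ is at most $2N(1-\theta)/\theta$. Fix an outcome in which this holds and all tests in $\mathcal F$ are passed.

In (2), give weight $\theta(1-\theta)^i/4$ to each middle level of depth $i$, and weight $1/(12K)$ to each of the $6K$ outer levels. These weights sum to at most $1$. Using $(1-\theta)^{(1-\theta)/\theta}\ge1/e$, we obtain
$$\gamma(d)\ge\frac\theta4\,e^{-2}\,(12K)^{-2^{4K+1}/N}=(1-o(1))\frac\delta{64e^2}\ge\frac\delta{500}$$
for large $K$. ∎

### Appendix C: The Borda property requires quadratically many levels

We use the bounded-differences inequality for permutations (Maurey, 1979), in the following form. If $F$ changes by at most $h$ when two alternatives are switched, then
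$$\Pr[F-\mathbb EF\ge x]\le\exp\big(-x^2/(2Kh^2)\big)\qquad(x\ge0).$$
This is Azuma's inequality for the martingale that reveals $\sigma(1),\dots,\sigma(K)$.

*Proof of Proposition 1.* Take $S,W,Z,\Lambda$ as in the proof of Theorem 1. A switch changes $S$ by at most $2K^2$ and $W$ by at most $K^3$. So, for an absolute constant $\eta>0$,
$$\Pr[Z\ge z]\le e^{-\eta z^2}\quad(z\ge0),\qquad\Pr[W<\mathbb EW/2]\le e^{-2\eta K}.$$
Let $\lambda(u)=\sqrt{\ln(e/u)}$. The first bound gives
$$J(u)\le\int_0^\infty\min(u,e^{-\eta z^2})\,dz\le Cu\lambda(u)$$
for an absolute constant $C$. The second bound and (6) give $p_j\le e^{-2\eta K}+2J(u_j)/\Lambda$.

Put $v_j=\max(u_j,e^{-\eta K})$. The function $u\lambda(u)$ is increasing on $(0,1]$, so for large $K$,
$$v_{j+1}\le v_j+p_j\le v_j\big(1+3C\lambda(v_j)/\Lambda\big).$$
Taking logarithms gives $\lambda(v_j)^2-\lambda(v_{j+1})^2\le3C\lambda(v_j)/\Lambda$. Hence $\lambda(v_j)-\lambda(v_{j+1})\le3C/\Lambda$.

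Over all the levels, $\lambda(v_j)$ falls from $\sqrt{1+\eta K}$ to $1$. So the number of levels is $\Omega(\Lambda\sqrt K)=\Omega(K^2)$. ∎
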